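# Hypothesis testing for populations of networks: how accurate must the plug-in estimator be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples in which every observation is a network are now routine, and a basic task is to decide whether two such samples share a link probability matrix. Chen, Zhou and Lin (2019) standardize the difference of the sample means by estimated link probabilities. For networks on $n$ nodes, they state a Tracy–Widom limit for its extreme eigenvalues when the entrywise estimation error is $o_p(n^{-2/3})$. We show that the accuracy required depends on which data the estimator sees. (1) If each sample supplies its own estimator, the limit survives, after a data-driven calibration, a small constant bias and a random error of order $n^{-1/2-\delta}$. The exponent $1/2$ is optimal. (2) If the estimator sees only pooled edge counts, no rate is needed: the variance ratios may vary by any factor below $2$, and $2$ is optimal. Every estimator can be put in this form by shuffling the data. (3) For unrestricted estimators the earlier statement fails, and the correct exponent is $7/6$.

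**Keywords:** Hypothesis testing; Network data; Plug-in estimation; Tracy–Widom distribution.

## 1. Introduction

Studies in neuroscience, genomics and the social sciences often record one network per subject on a common set of nodes. Comparing two groups of subjects then means comparing two large matrices of link probabilities. The variance of every edge is unknown, so a test has about $n^2/2$ nuisance parameters to deal with.

Several approaches are available. Ghoshdastidar et al. (2020) derive minimax separation rates. Ghoshdastidar and von Luxburg (2018), building on the one-sample tests of Bickel and Sarkar (2016) and Lei (2016), obtain a Tracy–Widom limit when the variances are known. Chen, Zhou and Lin (2019), henceforth CZL, allow any estimator with uniform error $o_p(n^{-2/3})$. This takes more than $n^{4/3}$ networks for sample averages, and it is left unverified for neighborhood smoothing, their preferred estimator. Chen et al. (2024) require only uniform consistency, but they replace the extreme eigenvalues by a cubic trace with a normal limit.

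We keep the matrix of CZL and determine how much estimation error its spectral edge tolerates.

| Estimator computed from | Sufficient accuracy | Failure is possible at |
|---|---|---|
| each sample separately | small constant bias, noise $n^{-1/2-\delta}$ | noise $n^{-1/2+c}$ |
| the pooled counts | a factor less than $2$ | any factor above $2$ |
| all the labeled data | $o_p(n^{-7/6})$ | $n^{-7/6+c}$ |

The first row is our main result, and all three estimators of CZL are computed in this way. The estimator may be an arbitrary function of its sample. It can perturb the test matrix by $n^{-\delta}$ in operator norm, far above the Tracy–Widom scale $n^{-2/3}$. We prove that the leading eigenvalues nevertheless all move by the same amount.

The reason is that neither sample alone can locate the leading eigenvectors, a phenomenon related to the noise sensitivity found by Bordenave, Lugosi and Zhivotovskiy (2020). The proof also has to show that entrywise products of functions of the two samples cannot locate them.

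Section 2 gives the statistic, the limit theorems and their consequences for specific estimators. Section 3 shows that the thresholds are optimal, and Section 4 concludes. All proofs are in the appendix.

## 2. Two-sample hypothesis testing for networks

### 2.1 Notation

For a symmetric $n\times n$ matrix $B$, let $\lambda_1(B)\ge\dots\ge\lambda_n(B)$ be its eigenvalues. We write $\|B\|$ for the operator norm, $\|B\|_F$ for the Frobenius norm, $\|B\|_{hs}=n^{-1/2}\|B\|_F$ and $\langle B\rangle=n^{-1}\operatorname{tr}B$. The entrywise product is $\circ$. Matrix inequalities refer to quadratic forms, and scalars stand for multiples of the identity.

Convergence in distribution is denoted by $\rightsquigarrow$. The Tracy–Widom law of index one is $TW_1$, with upper $\alpha$ quantile $\tau_\alpha$. The positive constants $c,C$ may change from line to line.

### 2.2 Problem setup and an existing test

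For $u=1,2$ we observe $m_u$ undirected networks without loops. The entries $A^{(k)}_{u,ij}\sim\text{Bernoulli}(P_{u,ij})$, $i<j$, are all independent, and $\bar A_u$ is the mean of sample $u$. We test
$$H_0:P_1=P_2\quad\text{against}\quad H_1:P_1\ne P_2 .$$
Put $m=m_1+m_2$, $h=1/m_1+1/m_2$ and $w_u=1/(hm_u)$, so that $w_1+w_2=1$. Given symmetric estimators $\hat P_u$, let
$$v_{u,ij}=P_{u,ij}(1-P_{u,ij}),\qquad \hat v_{u,ij}=\hat P_{u,ij}(1-\hat P_{u,ij}),\qquad \hat v=w_1\hat v_1+w_2\hat v_2 .$$
Under $H_0$ we drop the index $u$ from $P_u$ and $v_u$. For a positive symmetric array $t$, let $Z(t)$ have zero diagonal and entries
$$Z(t)_{ij}=\frac{\bar A_{1,ij}-\bar A_{2,ij}}{\sqrt{(n-1)\,h\,t_{ij}}}.$$
The matrix of CZL is $\hat Z=Z(\hat v)$. Their Theorem 2.1 asserts that under $H_0$, if $\max_{u,i,j}|\hat P_{u,ij}-P_{ij}|=o_p(n^{-2/3})$, then
$$n^{2/3}[\lambda_1(\pm\hat Z)-2]\rightsquigarrow TW_1 .\tag{1}$$

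We distinguish two kinds of estimators.

- They are *groupwise* if each $\hat P_u$ is a function of sample $u$ and possibly of its own independent random seed.
- They are *label-blind* if $\hat v$ is a function of the pooled counts $N_{ij}=m_1\bar A_{1,ij}+m_2\bar A_{2,ij}$ and possibly of an independent seed. Here we allow any positive symmetric array $\hat v$.

### 2.3 Proposed test statistic

Multiplying $\hat v$ by $1+\epsilon$ moves the spectral edge by about $\epsilon$. To tolerate general errors above $n^{-2/3}$, the centering must therefore be learned from the data. Fix $\delta\in(0,1/6]$, let $J=\lceil n^\delta\rceil$, and define
$$T(B)=\Big(\frac{3\pi J}{2}\Big)^{2/3}\,\frac{3\lambda_1(B)-4\lambda_J(B)+\lambda_{8J}(B)}{\lambda_J(B)-\lambda_{8J}(B)} .\tag{2}$$
This is invariant under shifts and positive rescalings of $B$. It locates the edge by extrapolating $\lambda_l$ linearly in $l^{2/3}$, a device due to Onatski (2010) in factor analysis. For a related eigenvalue test on a single network that avoids model fitting, see Wu et al. (2026).

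**Theorem 2.1 (Asymptotic null distribution, groupwise estimators).** *For every $K\ge1$ there is $c_0\in(0,1/4]$ with the following property. Assume $H_0$, $1/K\le m_1/m_2\le K$, and $mv_{ij}\ge1/K$ for all $i\neq j$. Let the estimators be groupwise. Suppose there are deterministic symmetric arrays $v_1^*,v_2^*$ such that, with $\varepsilon_{u,ij}=\hat v_{u,ij}/v^*_{u,ij}-1$,*
$$\max_{u,\,i\ne j}\Big|\frac{v^*_{u,ij}}{v_{u,ij}}-1\Big|\le c_0,\qquad \max_{u,\,i\ne j}|\varepsilon_{u,ij}|=O_p(n^{-1/2-\delta}).\tag{3}$$
*Put $Z^*=Z(w_1v_1^*+w_2v_2^*)$ and $\bar\varepsilon=(n^{-2}\sum_{u}\sum_{i\ne j}\varepsilon_{u,ij}^4)^{1/4}$. Then:*

*(i) $T(\hat Z)\rightsquigarrow TW_1$ and $T(-\hat Z)\rightsquigarrow TW_1$.*

*(ii) There are random variables $b^\pm=O_p(\bar\varepsilon)$ such that*
$$\max_{l\le 8J}\big|\lambda_l(\pm\hat Z)-\lambda_l(\pm Z^*)-b^\pm\big|=o_p(n^{-2/3}).$$

*(iii) If $v_1^*=v_2^*=v$ and $\bar\varepsilon=o_p(n^{-2/3})$, then (1) holds without calibration.*

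**Remark 2.2.** When the $P_{ij}$ stay away from $0$ and $1$, condition (3) follows from $\max|\hat P_{u,ij}-P_{ij}|=O_p(n^{-1/2-\delta})$. Part (iii) then recovers the conclusion of CZL, with the rate $n^{-2/3}$ needed only for an averaged error. Part (i) does not require consistency.

The bound $mv_{ij}\ge1/K$ controls the moments of the entries and permits sparse networks when $m$ is large. Some density condition is necessary. For $m_1=m_2=1$ and $P_{ij}=1/n$, the largest row norm of $Z(v)$ diverges.

For label-blind estimators we condition on the pooled counts, as in Fisher's exact test. Define the observable quantities
$$\tilde v_{ij}=\frac{N_{ij}(m-N_{ij})}{m(m-1)},\qquad r_{ij}=\frac{\tilde v_{ij}}{\hat v_{ij}},\qquad r_i=\frac1{n-1}\sum_{j\ne i}r_{ij},\qquad \bar r=\frac1n\sum_i r_i .$$

**Theorem 2.3 (Asymptotic null distribution, label-blind estimators).** *Assume $H_0$ and $1/K\le m_1/m_2\le K$, and let $\hat v$ be label-blind. Suppose that for a constant $\kappa<2$, with probability tending to one,*
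$$0<\max_{i\ne j} r_{ij}\le\kappa\min_{i\ne j} r_{ij}.\tag{4}$$

*(i) Then $T(\pm\hat Z)\rightsquigarrow TW_1$.*

*(ii) If also $\max_i|r_i-1|=o_p(n^{-1/3})$, then $n^{2/3}[\lambda_1(\pm\hat Z)-1-\bar r]\rightsquigarrow TW_1$. In this case (1) holds if and only if $\bar r=1+o_p(n^{-2/3})$.*

If $m\min v_{ij}/\log n\to\infty$, Bernstein's inequality gives $\tilde v_{ij}/v_{ij}\to1$ uniformly in probability. Condition (4) then asks only that $\hat v_{ij}/v_{ij}$ vary by a factor bounded below $2$.

At level $\alpha$ we use the rejection region
$$Q=\big\{\max[T(\hat Z),T(-\hat Z)]\ge\tau_{\alpha/2}\big\}\cup\big\{\|\hat Z\|\ge3\big\}.$$
The second event catches alternatives that move many eigenvalues together.

**Corollary 2.4 (Asymptotic type I error control).** *Under the assumptions of Theorem 2.1, or those of Theorem 2.3 with $\max r_{ij}\le2$, we have $\limsup P(Q)\le\alpha$.*

**Corollary 2.5 (Asymptotic power guarantee).** *If (3) holds and $\liminf\|\mathbb EZ^*\|>3$, then $P(Q)\to1$.*

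For $v_u^*=v_u$, the matrix $\mathbb EZ^*$ is the signal matrix $\tilde Z$ of CZL. Their power guarantee requires its norm to exceed $4$.

### 2.4 Different estimators of the link probability matrix

In the first two examples the $P_{ij}$ stay away from $0$ and $1$.

*Sample averages.* For $\hat P_u=\bar A_u$ the uniform error is $O_p(\sqrt{\log n/m})$. Theorem 2.1(i) applies once $m\ge n^{1+3\delta}$, in place of $m\gg n^{4/3}$. Section 3 shows that the exponent $1$ cannot be lowered in general.

*Block averages.* With $k$ correctly recovered communities of comparable sizes, the error is $O_p(k\sqrt{\log n}/(n\sqrt m))$. Theorem 2.1(i) allows $k\le n^{1/2-2\delta}\sqrt m$, in place of $k\ll n^{1/3}\sqrt m$. For a fixed partition into blocks of comparable sizes, the block model need only hold up to a small constant entrywise error.

*Pooled averages.* Suppose $m\min(P_{ij},1-P_{ij})\ge3\log n$ for all pairs, so that all $\tilde v_{ij}$ are positive with probability tending to one. For $\hat P_{u,ij}=N_{ij}/m$ we have $r_{ij}=m/(m-1)$. Hence (1) holds exactly when $m/n^{2/3}\to\infty$. With $\hat v=\tilde v$, it holds with no further condition on $m$.

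*Neighborhood smoothing and other algorithms.* Shuffle the $m$ observed values of each pair $(i,j)$, independently across pairs, and run the algorithm on the shuffled samples. Under $H_0$ these have the same law as the data, so no accuracy is lost. They can be generated from the pooled counts alone, so the output is label-blind.

Now clip $\hat v_{ij}$ so that $3/4\le r_{ij}\le4/3$. Where $\tilde v_{ij}=0$, set $r_{ij}=1$ and let $\hat Z_{ij}$ be an independent fair sign divided by $\sqrt{n-1}$. The proof of Theorem 2.3(i) is unchanged, so its conclusion holds for every algorithm and every $P$. The added signs cost power when such pairs are frequent.

## 3. Optimality of the conditions

**Theorem 3.1 (Sharp thresholds).** *Assume $H_0$, let $\delta\in(0,1/6]$ be arbitrary, and fix $c\in(0,1/2)$.*

*(a) Suppose $1/K\le m_1/m_2\le K$ and $mv_{ij}\ge1/K$. Every estimator with $\max|\hat v_{ij}/v_{ij}-1|=o_p(n^{-7/6})$ satisfies (1) and $T(\pm\hat Z)\rightsquigarrow TW_1$.*

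*For $P_{ij}\equiv1/4$, both $T(\hat Z)$ and $n^{2/3}[\lambda_1(\hat Z)-2]$ tend to $+\infty$ in probability for each of the following:*

*(b) a suitable function of the labeled data with $\max|\hat P_{u,ij}-P_{ij}|=O(n^{-7/6+c})$, where $m_1=m_2$;*

*(c) the groupwise estimators $\hat P_u=\bar A_u$ with $m_2=\lceil n^{1-c}\rceil$ and $m_1=2m_2$, whose uniform error is $O_p(n^{-1/2+c})$;*

*(d) a suitable label-blind estimator satisfying (4) with any given $\kappa>2$, where $m_1=m_2=n$.*

Part (b) shows that Theorem 2.1 of CZL needs a restriction on the estimator. Its proof uses the inequality $\|M\circ Z\|\le\max|M_{ij}|\,\|Z\|$, which can fail by a factor of order $\sqrt n$. Our proofs do not rely on that theorem.

## 4. Conclusion

The Tracy–Widom edge of the plug-in matrix tolerates errors with exponent $7/6$, $1/2$ or $0$, according to whether the estimator sees all labeled data, one sample, or only the pooled counts. The results are asymptotic, and we have not studied the finite-sample accuracy of (2), which may be poor for small $J$. For groupwise estimators, the best constant $c_0$ and the regime $mv_{ij}\to0$ are not addressed here.

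## Appendix A. Preliminaries

An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-p})$ for every $p$. We write $X\prec Y$ if, for each $\epsilon>0$, $|X|\le n^\epsilon Y$ w.h.p., uniformly in all indices. A random matrix $W$ has *bounded moments* if $\mathbb E|\sqrt nW_{ij}|^p\le C_p$ for all $p$.

Let $H=V+W$ be real symmetric, where $V$ is deterministic and $\|V\|\le C$. Suppose $W$ has independent centered entries for $i\le j$, bounded moments, and variances $s_{ij}\in[c/n,C/n]$. For a symmetric array $t$ define
$$\mathcal S_t[B]_{ii}=\sum_jt_{ij}B_{jj},\qquad \mathcal S_t[B]_{ij}=t_{ij}B_{ji}\quad(i\ne j).$$
Then $\mathcal S_s[B]=\mathbb E\,WBW$, and
$$\|\mathcal S_t[B]\|\le2n\max|t_{ij}|\,\|B\|_{hs},\qquad c\langle B\rangle\le\mathcal S_s[B]\le C\langle B\rangle\quad\text{for }B\ge0.\tag{5}$$
For $\operatorname{Im}z>0$, let $M(z)$ be the unique solution with $\operatorname{Im}M>0$ of
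$$M^{-1}=V-z-\mathcal S_s[M].\tag{6}$$
The function $\langle M\rangle$ is the Stieltjes transform of a density $\rho$. Let $L$ be the right end of its support. For real $x>L$, the matrix $-M(x)$ is real and positive definite. Taking imaginary parts in (6) gives $\operatorname{Im}M\ge c\langle\operatorname{Im}M\rangle MM^*$, and hence
$$\|M(z)\|_{hs}\le C.\tag{7}$$

**Proposition A.1** (Alt, Erdős, Krüger and Schröder, 2020; for (a) see also Alt, Erdős and Krüger, 2020). *Suppose $\sup_z\|M(z)\|\le C$. There is $\gamma\asymp1$ such that the following hold, uniformly over models with the same constants.*

*(a) $\rho(L-x)=\pi^{-1}\gamma^{3/2}\sqrt x+O(x)$ for $0\le x\le c$.*

*(b) Define $q_l$ by $\int_{q_l}^\infty\rho=l/n$. For $l\le cn$ we have $\lambda_l(H)-q_l\prec n^{-2/3}l^{-1/3}$. The corresponding unit eigenvectors satisfy $y^T\psi_l\prec n^{-1/2}$ for each deterministic unit vector $y$.*

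*(c) For $z=L+\mathrm i\eta$ with $n^{-2/3}\le\eta\le1$, the resolvent $G=(H-z)^{-1}$ satisfies $G_{jk}-M_{jk}\prec n^{-1/3}$.*

*(d) $\gamma n^{2/3}[\lambda_1(H)-L]\rightsquigarrow TW_1$.*

Part (a) gives $\operatorname{Im}\langle M(L+\mathrm i\eta)\rangle\le C\sqrt\eta$ and
$$L-q_l=x_l+O(l/n),\qquad x_l=\gamma^{-1}\Big(\frac{3\pi l}{2n}\Big)^{2/3}.\tag{8}$$

**Proposition A.2** (Lehner, 1999). $L=\inf_{R>0}\lambda_1\big(R^{-1}+V+\mathcal S_s[R]\big)$.

We also use three standard facts.

- A symmetric matrix with independent centered entries, bounded moments and variances at most $\sigma^2/n$ has norm at most $3\sigma+o(1)$ w.h.p. (Bandeira and van Handel, 2016, after truncation).
- Consider a Wigner matrix with bounded moments, possibly with zero diagonal. W.h.p. its eigenvalues are uniformly within $o(1)$ of the semicircle quantiles, and its unit eigenvectors have entries $\prec n^{-1/2}$ (Erdős et al., 2013).
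- For fixed symmetric $B_i$ and independent fair signs $e_i$, $P(\|\sum e_iB_i\|\ge t)\le2n\exp(-t^2/(2\|\sum B_i^2\|))$ (Tropp, 2012).

Set
$$\xi=\delta/10,\qquad \eta_*=n^{-2/3+\xi},\qquad \Omega=L+\eta_*-H .$$
When Proposition A.1 applies, $\Omega\ge\eta_*/2$ w.h.p. Call a symmetric matrix $B$ *$\theta$-small* if $-\theta\Omega\le B\le\theta\Omega$.

If $B-b$ is $\theta$-small for a scalar $b$ and $\theta<1$, then $\Omega-(B-b)$ lies between $(1-\theta)\Omega$ and $(1+\theta)\Omega$. The min–max principle, Proposition A.1(b) and (8) give, w.h.p.,
$$\max_{l\le8J}|\lambda_l(H+B)-b-\lambda_l(H)|\le C\theta(J/n)^{2/3}.\tag{9}$$

**Lemma A.3 (Matrices with zero diagonal).** *Let $W$ be symmetric with zero diagonal, independent centered entries and bounded moments. Suppose $a\le n\operatorname{Var}W_{ij}\le\kappa a$ for $i\ne j$, where $a\asymp1$ and $\kappa<2$ is fixed. Let $D$ be an independent diagonal matrix with independent symmetric entries of variance $a/n$, bounded by $2\sqrt{a/n}$.*

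*Then Proposition A.1 applies to $H=W+D$, and $D$ is $n^{-1/6}$-small w.h.p. Moreover*
$$\gamma n^{2/3}[\lambda_1(W)-L]\rightsquigarrow TW_1,\qquad\max_{J/2\le l\le8J}|\lambda_l(W)-L+x_l|=o_p(n^{-2/3}),\tag{10}$$
*and $T(W)\rightsquigarrow TW_1$.*

*Proof.* Rescale so that $a=1$. The solution of (6) is diagonal, with $-1/M_{ii}=z+\sum_js_{ij}M_{jj}$. We bound it by comparing rows, as in Ajanki, Erdős and Krüger (2019).

Since $\operatorname{Im}M_{ii}\ge|M_{ii}|^2\langle\operatorname{Im}M\rangle$, we have $\|M\|_{hs}\le1$. Thus $|1/M_{kk}|\ge1$ for some $k$. For every $i$,
$$|1/M_{ii}-1/M_{kk}|\le(\kappa-1)\|M\|_{hs}\le\kappa-1 .$$
Hence $\|M\|\le1/(2-\kappa)$, and Proposition A.1 applies to both $W+D$ and $W-D$.

Let $\Omega_\pm=L+\eta_*-W\mp D$, and let $\Omega_0$ be their average. By Proposition A.1(b),
$$(\Omega_\pm^{-1})_{ii}\prec1+n^{-1}\sum_{l\le cn}(l/n)^{-2/3}\le C.$$
The matrix inverse is operator convex. So w.h.p. $\Omega_0\ge\eta_*/2$ and $\max_i(\Omega_0^{-1})_{ii}\le n^{\xi/2}$. These two properties depend only on $W$.

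Let $y_i$ be the $i$th column of $\Omega_0^{-1/2}$. Then $\Omega_0^{-1/2}D\Omega_0^{-1/2}=\sum_iD_{ii}y_iy_i^T$, and
$$\Big\|\sum_iD_{ii}^2\|y_i\|^2y_iy_i^T\Big\|\le\frac4n\,n^{\xi/2}\,\frac2{\eta_*}=8n^{-1/3-\xi/2}.$$
Apply Tropp's inequality given $W$ and the $|D_{ii}|$. It yields $\pm D\le\frac12n^{-1/6}\Omega_0$ w.h.p. In particular $\Omega_0\le2\Omega_+$, so $D$ is $n^{-1/6}$-small.

Since $n^{-1/6}J^{2/3}\to0$ and $J/n=o(n^{-2/3})$, statement (10) follows from (8), (9) and Proposition A.1. Finally $x_{8J}=4x_J$. So the fraction in (2) has numerator $3[\lambda_1(W)-L]+o_p(n^{-2/3})$ and denominator $3x_J(1+o_p(1))$. ∎

## Appendix B. Proof of Theorem 2.1

We treat $\hat Z$. Reversing all signs gives the result for $-\hat Z$.

Let $v^*=w_1v_1^*+w_2v_2^*$ and $a=\min_{i\ne j}n\operatorname{Var}Z^*_{ij}$. Define
$$X_{u,ij}=(-1)^{u-1}\frac{\bar A_{u,ij}-P_{ij}}{\sqrt{(n-1)hv^*_{ij}}}\quad(i\ne j),$$
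and let the diagonal entries $X_{u,ii}$ be independent fair signs times $\sqrt{w_ua/n}$. Let $\mathcal F_u$ be generated by sample $u$, its seed and the diagonal of $X_u$. The two $\sigma$-fields are independent.

Since $m_uv_{ij}\ge c$, Rosenthal's inequality shows that $X_u$ has bounded moments. Also $n\operatorname{Var}X_{u,ij}=w_u(1+O(c_0))$, and $w_u\ge1/(K+1)$. Write
$$H=X_1+X_2=Z^*+D,$$
where $D$ is diagonal. Lemma A.3 applies with $\kappa=5/3$. From now on $L$, $\Omega$ and smallness refer to this $H$.

Call a symmetric matrix $\Gamma$ *admissible* if it is $\mathcal F_1$-measurable, has zero diagonal, and satisfies $\max|\Gamma_{ij}|\le n^{-1/2-\xi}$. Put $E=\Gamma\circ X_1$. When $\|X_1\|\le C$,
$$\|E\|\le\|E\|_F\le Cn^{-\xi},\qquad\|E\|_{hs}\le Cn^{-1/2}.\tag{11}$$
Given $\mathcal F_1$, the matrix $H+\Gamma\circ H$ has mean $X_1+E$ and independent entries with variances $(1+\Gamma_{ij})^2s_{ij}$, where $s_{ij}=\operatorname{Var}X_{2,ij}$. Let $\mathcal S^\Gamma$, $M^\Gamma$ and $L^\Gamma$ be the objects of Appendix A for this conditional model.

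Lemmas B.1 and B.2 also hold with the two samples exchanged.

**Lemma B.1 (Conditioning on one sample).** *Let $c_0$ be small enough. On an $\mathcal F_1$-event of high probability, $\sup_z\|M^\Gamma(z)\|\le C$ for all admissible $\Gamma$, with $C$ depending only on $K$. Consequently, for $l\le cn$, the eigenvectors of $H$ satisfy $y^T\psi_l\prec n^{-1/2}$ for each $\mathcal F_1$-measurable unit vector $y$.*

*Proof.* Rescale each entry of $X_1$ to have variance $w_1/n$, and call the resulting Wigner matrix $X^0$. W.h.p. $\|X_1-X^0\|\le Cc_0$, and the eigenvalues of $X^0$ are within $o(1)$ of the semicircle quantiles on $I=[-2\sqrt{w_1},2\sqrt{w_1}]$.

By (5), for large $n$,
$$\|\mathcal S^\Gamma[B]-w_2\langle B\rangle\|\le Cc_0\|B\|_{hs}.\tag{12}$$
Let $\omega=z+w_2\langle M^\Gamma\rangle$. Then (6), (7), (11) and (12) give
$$\|(M^\Gamma)^{-1}-(X^0-\omega)\|\le Cc_0 .$$
The constants here and in (7) do not depend on $c_0\le1/4$. Fix a small $t>0$, and take $c_0$ so that the right side is at most $t/4$.

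Suppose $\operatorname{dist}(\omega,I)\le t$. Then at least $ct^{3/2}n$ eigenvalues of $X^0$ lie within $2t$ of $\omega$. Hence $(M^\Gamma)^{-1}$ has at least that many singular values below $3t$, and $\|M^\Gamma\|_{hs}^2\ge ct^{-1/2}$. This contradicts (7) when $t=t(K)$ is small.

So $\operatorname{dist}(\omega,I)>t$, and $\|M^\Gamma\|\le2/t$. The last claim is Proposition A.1(b), applied given $\mathcal F_1$ with $\Gamma=0$. ∎

**Lemma B.2 (Weights depending on one sample).** *Let $c_0$ be small enough. There is an $\mathcal F_1$-measurable linear functional $\beta_1$ such that, for each admissible $\Gamma$, w.h.p. the matrix $\Gamma\circ H-\beta_1(\Gamma)$ is $1$-small and*
$$|\beta_1(\Gamma)|\le C\big(\|\Gamma\circ X_1\|_{hs}+n^{-1}\|\Gamma\|_F\big).\tag{13}$$

*Proof.* Work on the event of Lemma B.1. Let $x=L^0+1/n$ and $R_0=-M^0(x)$. Then $0<R_0\le C$ and
$$R_0^{-1}+X_1+\mathcal S^0[R_0]=x.\tag{14}$$
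Write $\mathcal S^\Gamma=\mathcal S^0+\mathcal S'+\mathcal S''$, where $\mathcal S'$ and $\mathcal S''$ correspond to the arrays $2\Gamma_{ij}s_{ij}$ and $\Gamma_{ij}^2s_{ij}$. Define
$$\mathcal K[B]=\mathcal S^0[R_0BR_0]-w_2\langle R_0BR_0\rangle .$$
By (12), after decreasing $c_0$, we have $\|\mathcal K[B]\|\le\frac12\|B\|_{hs}$. So there is a unique symmetric solution $Y$ of
$$Y=\mathcal K[E+Y]+\mathcal S'[R_0].\tag{15}$$
It is linear in $\Gamma$, and
$$\|Y\|\le\|E\|_{hs}+2\|\mathcal S'[R_0]\|\le Cn^{-1/2},\qquad\|Y\|_{hs}\le\|E\|_{hs}+2\|\mathcal S'[R_0]\|_{hs}.$$
Put $\beta_1(\Gamma)=w_2\langle R_0(E+Y)R_0\rangle$. Cauchy–Schwarz gives $\|\mathcal S'[R_0]\|_{hs}\le Cn^{-1}\|\Gamma\|_F$, which proves (13).

We use $R=(R_0^{-1}-E-Y)^{-1}$ as a test matrix in Proposition A.2. By (11) it is positive definite and bounded, and
$$R=R_0+R_0(E+Y)R_0+R_2,\qquad R_2=R_0(E+Y)R(E+Y)R_0\ge0 .$$
Here $\langle R_2\rangle\le C/n$ and $\|R-R_0\|_{hs}\le Cn^{-1/2}$. By (5), each of $\mathcal S^0[R_2]$, $\mathcal S'[R-R_0]$ and $\mathcal S''[R]$ has norm $O(1/n)$. Equations (14) and (15) now give
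$$R^{-1}+X_1+E+\mathcal S^\Gamma[R]=x+\beta_1(\Gamma)+O(1/n)$$
in operator norm. Therefore $L^\Gamma\le L^0+\beta_1(\Gamma)+C/n$.

Apply Proposition A.1(b) both conditionally and unconditionally. W.h.p. each of
$$|\lambda_1(H+\Gamma\circ H)-L^\Gamma|,\qquad|\lambda_1(H)-L^0|,\qquad|\lambda_1(H)-L|$$
is at most $\eta_*/4$. Hence $H+\Gamma\circ H\le L+\eta_*+\beta_1(\Gamma)$, that is, $\Gamma\circ H-\beta_1(\Gamma)\le\Omega$. The same inequality for $-\Gamma$ completes the proof. ∎

The second-order terms depend on both samples, so conditioning on one sample no longer leaves independent entries. The next lemma handles them.

**Lemma B.3 (Products of functions of the two samples).** *For $u=1,2$, let $Y_u$ be an $\mathcal F_u$-measurable symmetric matrix with entries in $[-1,1]$. With probability tending to one, $B=Y_1\circ Y_2$ is $n^{3/2}$-small.*

*Proof.* Let $z=L+\mathrm i\eta$ with $\eta_*\le\eta\le n^{-1/3}$, and $G=(H-z)^{-1}$. Let $M$ be the diagonal solution of (6) for the unconditional model. Then $|M_{jj}|\asymp1$ and $\operatorname{Im}M_{jj}\le C\sqrt\eta$.

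We first show that, for $j\ne k$ and real $\mathcal F_u$-measurable $f_u$ with $|f_u|\le1$,
$$|\mathbb E[f_1f_2\operatorname{Im}G_{jk}]|\prec n^{-2/3}.\tag{16}$$
Let $X_u^{(j)}$ and $H^{(j)}$ be the minors without row and column $j$, and let $G^{(j)}=(H^{(j)}-z)^{-1}$. Let $\mathbf x_u$ be column $j$ of $X_u$ without its diagonal entry, and $\mathbf e_k$ the coordinate vector of node $k$. The Schur complement identity reads
$$G_{jk}=-G_{jj}(\mathbf x_1+\mathbf x_2)^TG^{(j)}\mathbf e_k .$$
By Proposition A.1(c),
$$G_{jk}+M_{jj}(\mathbf x_1+\mathbf x_2)^TG^{(j)}\mathbf e_k=G_{jk}(1-M_{jj}/G_{jj})\prec n^{-2/3}.\tag{17}$$
All variables here have polynomially bounded second moments, so such bounds pass to expectations.

Independence of the samples gives
$$\mathbb E[f_1f_2\,\mathbf x_1\mid X_1^{(j)},X_2^{(j)}]=y\;\mathbb E[f_2\mid X_2^{(j)}],\qquad y=\mathbb E[f_1\mathbf x_1\mid X_1^{(j)}].$$
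The coordinates of $\mathbf x_1$ are uncorrelated and independent of $X_1^{(j)}$. Bessel's inequality therefore gives $\|y\|\le Cn^{-1/2}$.

Both $y$ and $\mathbf e_k$ are $\mathcal F_1$-measurable. Lemma B.1, applied to the minor, bounds their normalized overlaps with its top $cn$ eigenvectors by $\prec n^{-1/2}$. By interlacing and Proposition A.1(b),
$$|\lambda_l(H^{(j)})-z|^{-1}\prec\big((l/n)^{2/3}+\eta\big)^{-1}\qquad(l\le cn),$$
and w.h.p. the other eigenvalues are at distance at least $c$ from $L$. Summing over the spectral decomposition gives
$$y^TG^{(j)}\mathbf e_k\prec n^{-1/2},\qquad y^T(\operatorname{Im}G^{(j)})\mathbf e_k\prec n^{-1/2}\sqrt\eta .$$
Hence $\operatorname{Im}(M_{jj}\,y^TG^{(j)}\mathbf e_k)\prec n^{-1/2}\sqrt\eta\le n^{-2/3}$. The term with $\mathbf x_2$ is symmetric. Together with (17), this proves (16).

Now take $f_u=Y_{u,ij}Y_{u,ik}$ and sum over $i,j,k$, using $G_{jj}\prec1$ for the terms with $j=k$. We obtain
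$$\mathbb E\operatorname{tr}(B^2\operatorname{Im}G)\prec n^3n^{-2/3}+n^2\le2n^{7/3}.$$
For $\eta\ge n^{-1/3}$ the same bound is immediate, because $\operatorname{tr}B^2\le n^2$.

W.h.p. every eigenvalue $\lambda$ of $H$ satisfies $t:=L+\eta_*-\lambda\in[\eta_*/2,C]$, and then $|L-\lambda|\le t$. Some $\eta=2^p\eta_*$ with integer $p\ge0$ lies in $[t,2t]$. For this $\eta$,
$$\frac{\eta}{(L-\lambda)^2+\eta^2}\ge\frac1{4t}.$$
Thus $\Omega^{-1}\le4\sum_{0\le p\le C\log n}\operatorname{Im}G(L+\mathrm i2^p\eta_*)$. By Markov's inequality, $\operatorname{tr}(B^2\Omega^{-1})\le n^{7/3+\xi/2}$ with probability tending to one. In that case
$$\|\Omega^{-1/2}B\Omega^{-1/2}\|^2\le\|\Omega^{-1}\|\operatorname{tr}(B^2\Omega^{-1})\le2n^{3-\xi/2}\le n^3 .\qquad∎$$

**Completion of the proof.** Define $\Delta_{u,ij}=w_u(\hat v_{u,ij}-v^*_{u,ij})/v^*_{ij}$, with zero diagonal. Then $\Delta_u$ is $\mathcal F_u$-measurable and $|\Delta_{u,ij}|\le|\varepsilon_{u,ij}|$. By setting $\Delta_u=0$ on an $\mathcal F_u$-event of vanishing probability, we may assume
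$$\max|\Delta_{u,ij}|\le n^{-1/2-\delta+\xi}.$$
Let $\Delta=\Delta_1+\Delta_2$. Since $\hat Z_{ij}=Z^*_{ij}(1+\Delta_{ij})^{-1/2}$, Taylor's formula gives
$$\hat Z=H-D-\tfrac12\Delta_1\circ H-\tfrac12\Delta_2\circ H+\tfrac38\,\Delta\circ\Delta\circ(X_1+X_2)+F,$$
where $\|F\|\le Cn^{-3/2}\|H\|_F$. With probability tending to one, the following bounds hold.

1. The matrix $D$ is $n^{-1/6}$-small by Lemma A.3. Also $\|F\|\le C/n$, so $F$ is $n^{-1/3}$-small.
2. Apply Lemma B.2 to the magnified weights $\Gamma=-\frac12n^{\delta-2\xi}\Delta_u$. By linearity, $-\frac12\Delta_u\circ H-b_u$ is $n^{-\delta+2\xi}$-small, where $b_u=\beta_u(-\Delta_u/2)$.
3. Expand the quadratic term and use $\max|X_{u,ij}|\le n^{-1/2+\xi}$, an $\mathcal F_u$-event of high probability. We get at most eight matrices of the form $\frac38n^{-3/2-2\delta+3\xi}\,Y_1\circ Y_2$, with $Y_u$ as in Lemma B.3. Their sum is $Cn^{-2\delta+3\xi}$-small.

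Put $b^+=b_1+b_2$. Since $\xi=\delta/10$ and $\delta\le1/6$, the matrix $\hat Z-H-b^+$ is $Cn^{-4\delta/5}$-small, and so is $Z^*-H$. As $n^{-4\delta/5}J^{2/3}\to0$, inequality (9) gives the display in (ii).

By Cauchy–Schwarz,
$$\|\Delta_u\circ X_u\|_{hs}^2\le\bar\varepsilon^{\,2}\Big(\sum_{i,j}X_{u,ij}^4\Big)^{1/2}=O_p(\bar\varepsilon^{\,2}),\qquad n^{-1}\|\Delta_u\|_F\le\bar\varepsilon .$$
So (13) gives $b^+=O_p(\bar\varepsilon)$, which proves (ii).

By (ii), the matrix $\hat Z-b^+$ satisfies (10). Since $T$ is invariant under shifts, (i) follows as in Lemma A.3. If $v_u^*=v$, all entries of $H$ have variance $1/(n-1)$. Then $L=2+O(1/n)$ and $\gamma=1+O(1/n)$, which gives (iii). ∎

## Appendix C. Proof of Theorem 2.3

Condition on the pooled counts and the seed. Then $\hat v$ is fixed and the variables $m_1\bar A_{1,ij}$ are independent and hypergeometric. The difference $\bar A_{1,ij}-\bar A_{2,ij}$ has mean zero and variance $h\tilde v_{ij}$. So $\hat Z_{ij}$ has variance $r_{ij}/(n-1)$.

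Let $k=\min(N_{ij},m-N_{ij})$. The hypergeometric variance is comparable to $k$, because $m_1\asymp m_2$. Its tails about the mean are at most $2e^{-2t^2/k}$ (Hoeffding, 1963). The standardized entries therefore have uniformly bounded moments.

On the event (4), Lemma A.3 applies to a scalar multiple of $\hat Z$. It applies along every sequence of conditioning values, so the conditional convergence is uniform. This proves (i).

For (ii), let $S=(s_{ij})$ be the conditional variance matrix, including the diagonal $a/n$ added in Lemma A.3, where $a=\min_{i\ne j} ns_{ij}$. Its row sums are $d_i=r_i+O(1/n)$. We may assume $e:=\max|d_i-1|=o(n^{-1/3})$. Writing bars for averages over $i$, we claim that
$$L=1+\bar d+O(e^2).\tag{18}$$

*Lower bound.* For $x>L$, the positive numbers $g_i=-M_{ii}(x)$ satisfy $x=1/g_i+(Sg)_i$. Averaging over $i$ and using the symmetry of $S$,
$$x=\frac1n\sum_i\Big(\frac1{g_i}+d_ig_i\Big)\ge\frac2n\sum_i\sqrt{d_i}=1+\bar d+O(e^2).$$

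*Upper bound.* The matrix $S'=S-(a/n)\mathbf 1\mathbf 1^T$ has nonnegative entries and row sums $d_i-a\le d_i/2\le2/3$. So $y=(I-S')^{-1}(d-\mathbf 1)$ has entries $O(e)$, and
$$(Sy)_i=y_i-(d_i-1)+a\bar y .$$
Averaging this identity gives $a\bar y=\bar d-1+O(e^2)$. Consequently
$$\frac1{1+y_i}+\big(S(\mathbf 1+y)\big)_i=1+\bar d+O(e^2)\quad\text{for all }i .$$
Proposition A.2 with $R=\operatorname{diag}(1+y_i)$ completes the proof of (18).

Next let $m_{sc}$ be the Stieltjes transform of the semicircle law. For $\operatorname{Im}z\ge2$, subtracting its equation from (6) gives $\max_i|M_{ii}-m_{sc}|\le Ce$. Thus $\rho$ converges weakly to the semicircle law. Integrate Proposition A.1(a) over $[0,x]$, let $n\to\infty$, and then let $x\to0$. This gives $\gamma\to1$.

By (10) and (18), $U_n=n^{2/3}[\lambda_1(\pm\hat Z)-1-\bar r]$ converges conditionally to $TW_1$. Put $V_n=n^{2/3}(\bar r-1)$, which is fixed by the conditioning, and let $\varphi$ be the characteristic function of $TW_1$. Then
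$$\mathbb Ee^{\mathrm it(U_n+V_n)}=\varphi(t)\,\mathbb Ee^{\mathrm itV_n}+o(1).$$
Since $\varphi$ does not vanish near zero, (1) holds if and only if $V_n\to0$ in probability. ∎

## Appendix D. Proofs of Corollaries 2.4 and 2.5

Taking a scalar $R$ in Proposition A.2 gives $L\le2(\max_i\sum_js_{ij})^{1/2}$. In both settings of Corollary 2.4 it follows that $\|\hat Z\|\le2\sqrt2+o_p(1)$. Thus $P(\|\hat Z\|\ge3)\to0$, and a union bound over the two edges proves that corollary.

Under (3), whether or not $H_0$ holds,
$$\|\hat Z-Z^*\|\le O_p(n^{-1/2-\delta})\|Z^*\|_F=o_p(1)\|Z^*\|.$$
Choose a deterministic unit vector $y$ with $|y^T(\mathbb EZ^*)y|=\|\mathbb EZ^*\|$. The variance of $y^TZ^*y$ is $O(1/n)$, so $\|Z^*\|\ge\|\mathbb EZ^*\|-o_p(1)$. This proves Corollary 2.5. ∎

## Appendix E. Proof of Theorem 3.1

Write $Z=Z(v)$. It satisfies (10) with $L=2$ and $\gamma=1$.

**(a)** We have $\|\hat Z-Z\|\le o_p(n^{-7/6})\|Z\|_F=o_p(n^{-2/3})$. By Weyl's inequality $\hat Z$ also satisfies (10), and likewise $-\hat Z$.

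**(b)** Let $\psi$ be a leading unit eigenvector of $Z$, let $s_i\in\{\pm1\}$ be the sign of $\psi_i$, and put $\epsilon=n^{-7/6+c}$. Define $\hat P_{1,ij}=\hat P_{2,ij}\in(0,1/2)$ by
$$\hat v_{ij}=\tfrac3{16}\,\big(1+\epsilon s_is_j\operatorname{sgn}Z_{ij}\big)^{-2}.$$
The estimation error is $O(\epsilon)$, and $\hat Z_{ij}=Z_{ij}+\epsilon s_is_j|Z_{ij}|$.

Let $\mu=\mathbb E|Z_{12}|\asymp n^{-1/2}$. The matrix $(|Z_{ij}|)$ differs from $\mu\mathbf 1\mathbf 1^T$ by $O_p(1)$ in norm. Conjugating by $\operatorname{diag}(s)$ gives
$$\|\hat Z-Z-\epsilon\mu\,ss^T\|=O_p(\epsilon)=o_p(n^{-2/3}).$$
By delocalization, $s^T\psi=\|\psi\|_1\ge1/\|\psi\|_\infty\ge n^{1/2-c/8}$ w.h.p. Using $\psi$ as a test vector, we get $\lambda_1(\hat Z)\ge\lambda_1(Z)+n^{-2/3+c/2}$ with probability tending to one.

By rank-one interlacing and (10), $\lambda_J$ and $\lambda_{8J}$ move by only $o_p(n^{-2/3})$. Both statistics therefore diverge.

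**(c)** The error bound follows from Hoeffding's inequality. The entries of $\hat Z$ above the diagonal are i.i.d.; set an entry to zero on the exponentially unlikely event that its denominator vanishes.

Write $p=1/4$ and $e_u=\bar A_{u,12}-p$. When $|e_1|,|e_2|\le1/8$,
$$\sqrt{n-1}\,\hat Z_{12}=\frac{e_1-e_2}{\sqrt{hv}}\Big[1-\frac{1-2p}{2v}(w_1e_1+w_2e_2)+O(e_1^2+e_2^2)\Big].$$
The complementary event has probability exponentially small in $m_2$, and the left side is always polynomially bounded in $m_2$. So the left side has bounded moments, and its mean is
$$\mu=\frac{1-2p}{2\sqrt{hv}}\Big(\frac1{m_2}-\frac1{m_1}\Big)+O(1/m_2)\asymp m_2^{-1/2}.$$
Hence $\hat Z$ differs from $\mu(n-1)^{-1/2}\mathbf 1\mathbf 1^T$ by $O_p(1)$ in norm. Its largest eigenvalue is of order $n^{c/2}$, while all the others are $O_p(1)$. Both statistics diverge.

**(d)** Take $\hat v_{ij}=\tilde v_{ij}/\kappa$ if $1\in\{i,j\}$, and $\hat v_{ij}=\tilde v_{ij}$ otherwise. With probability tending to one all $\tilde v_{ij}$ are positive. Given the counts,
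$$\hat Z=\begin{pmatrix}0&\sqrt\kappa\,\mathbf x^T\\ \sqrt\kappa\,\mathbf x&W\end{pmatrix},$$
where $W$ is a Wigner matrix and $\mathbf x$ is an independent vector with independent centered entries of variance $1/(n-1)$.

For fixed $\lambda>2$, the Schur complement of $\lambda-W$ in $\lambda-\hat Z$ satisfies
$$\lambda-\kappa\,\mathbf x^T(\lambda-W)^{-1}\mathbf x\ \longrightarrow\ \lambda-\tfrac\kappa2\big(\lambda-\sqrt{\lambda^2-4}\big)$$
in probability. Since $\kappa>2$, the limit is negative for some $\lambda>2$. Then $\lambda_1(\hat Z)>\lambda$ with probability tending to one. By interlacing, $\lambda_J(\hat Z)$ and $\lambda_{8J}(\hat Z)$ tend to $2$. Both statistics diverge. ∎
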